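# Off-Policy Evaluation in Finite POMDPs Using Short Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially observed Markov decision processes (POMDPs) are the standard model of sequential decisions with a hidden state. Known guarantees for evaluating one policy from data logged under another grow exponentially with the horizon, converge at a slow rate, or assume that observations reveal the hidden state. We determine the minimax risk for time-homogeneous POMDPs with $n$ hidden states, with no assumption on what the observations reveal. From $m$ episodes of length $H$, the minimax mean squared error for the average reward has order $\min\{1,H^{4n-5}/m\}$ for memoryless target policies and $\min\{1,H^{4n-4}/m\}$ for history-dependent ones. One fitted model attains these rates for all policies simultaneously. From a single trajectory of length $T$, the long-run value of a stationary memoryless policy with mixing time $\tau$ has minimax risk of order $\min\{1,\tau^{4n-4}/T\}$. The main tool is an inequality that bounds the distance between two POMDPs over $H$ steps, under every policy, linearly in their distance over $4n$ steps. Its constant involves no condition number.

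**Keywords:** Off-Policy Evaluation, Partial Observability, Curse of Horizon, Minimax Rates, Convex Bodies

## 1 Introduction

Logged sequences of decisions are collected in medicine, online commerce and robotics. Trying a new decision rule is often costly, so one would like to predict its performance from the existing logs. This task is called off-policy evaluation.

When the state is observed, a transition recorded under one policy is informative about every other policy that visits the same state. When the state is hidden, the whole history takes its place. The logging policy may then be exponentially unlikely to produce a history that is typical of the target policy. Existing methods escape this curse of horizon either by discarding the distant past, which slows convergence, or by assuming that the hidden state can be inferred through a well-conditioned linear system.

The most basic case lies outside both approaches: a system with a few hidden states whose dynamics do not change over time. It raises two questions.

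- **(Q1)** *How accurately does the response of such a system to short action sequences determine its response to an arbitrary policy over a long horizon?*
- **(Q2)** *How much logged data is needed to evaluate a policy?*

We answer both, with exact exponents.

Section 2 gives the model, earlier work and our contributions. Section 3 fixes notation and explains the argument informally. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material (**SM**).

## 2 Partially Observed Markov Decision Processes (POMDPs)

Throughout, $n\ge2$, and $C$ denotes an absolute constant that may change from line to line. Distributions are row vectors, functions are column vectors, and $\mathbf 1$ is the constant function. We write $\operatorname{osc}(\alpha)=\max\alpha-\min\alpha$.

### 2.1 Model

**Definition 2.1** (Finite POMDP). Fix finite sets $\mathcal O$ of observations and $\mathcal A$ of actions. An $n$-state POMDP $\mathcal M$ consists of an initial law $\mu$ on $n$ states, emission probabilities $O(o\mid s)$, and stochastic matrices $(P_a)_{a\in\mathcal A}$. Under a policy $\pi$, it evolves by $s_1\sim\mu$ and
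$$
o_t\sim O(\cdot\mid s_t),\qquad a_t\sim\pi_t(\cdot\mid o_1,a_1,\dots,o_t),\qquad s_{t+1}\sim P_{a_t}(s_t,\cdot).
$$
The policy is *memoryless* if $\pi_t$ depends on the history only through $o_t$. It is *stationary memoryless* if it also does not depend on $t$.

Given a known reward function $r:\mathcal O\times\mathcal A\to[0,1]$, the value of $\pi$ over $H$ steps is
$$
V_{\mathcal M}(\pi)=\frac1H\sum_{t=1}^H\mathbb E^\pi r(o_t,a_t).
$$
The learner knows $n$ and sees observations and actions generated by a known logging policy $\pi^{\rm b}$. It sees no states and does not know $\mu$, $O$ or $(P_a)$. Models with fewer than $n$ states are included by adding unreachable states.

### 2.2 Related Work

Importance sampling (Precup et al., 2000) applies to any POMDP, but its variance can be exponential in $H$. Methods that reweight states avoid this when states are observed (Liu et al., 2018; Xie et al., 2019).

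The closest work on evaluation with hidden states is by Hu and Wager (2023). Assuming a mixing time $t_{\rm mix}$ and importance ratios at most $\rho$, they truncate the importance weights and obtain mean squared error $T^{-2/(2+t_{\rm mix}\log\rho)}$. They prove that this rate is minimax over a class with no bound on the number of states. First-order expansions around the logging policy (Farias et al., 2022; Johari et al., 2025) have small variance, but their bias does not vanish.

Another line of work obtains bounds polynomial in $H$ when futures and histories are sufficiently informative about the hidden state. See Uehara et al. (2023) and Zhang and Jiang (2024) for memoryless targets, and Zhang and Jiang (2025) for history-dependent ones. The resulting coverage or conditioning constants are not bounded in terms of $n$. Some restriction is needed when the model changes at every step, because of combination locks (Krishnamurthy et al., 2016). Such a lock needs many states when written as a time-homogeneous model.

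For a hidden context that stays fixed during each episode, Kwon et al. (2023, 2024) control all history-dependent policies through low-order moments or through policies with few interventions. This is the nearest precedent for our answer to (Q1). In our setting the hidden state moves and responds to actions, so the operators involved do not commute.

It is classical that finite-state sources which agree exactly on short words agree on all words (Blackwell and Koopmans, 1957; Paz, 1971). Spectral methods make this stable under singular value conditions (Hsu et al., 2012).

We borrow several techniques. Sets of value vectors go back to Smallwood and Sondik (1973). Invariant norms and rescaling arguments for matrix products come from the theory of the joint spectral radius (Rota and Strang, 1960; Bochi, 2003; Epperlein and Wirth, 2025). For plain matrix products, our Lemma B.1 is a growth estimate of the kind studied there, and we claim no priority for that special case. Fitting a valid model to noisy moments, and matching moments for lower bounds, are standard for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

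### 2.3 Main Contributions

1. We prove that experiments of length $4n$ determine the behavior of an $n$-state POMDP under every policy. The dependence is Lipschitz, with a constant that is polynomial in the horizon and uniform over models (Theorem 4.1 and Proposition C.1).

2. We determine the minimax risk of off-policy evaluation, up to factors independent of the horizon, mixing time and sample size (Theorems 4.2–4.4).

| Data | Target policy | Minimax mean squared error |
|---|---|---|
| $m$ episodes of length $H$ | memoryless | $\min\{1,H^{4n-5}/m\}$ |
| $m$ episodes of length $H$ | history-dependent | $\min\{1,H^{4n-4}/m\}$ |
| one trajectory of length $T$ | stationary memoryless, mixing time $\tau$ | $\min\{1,\tau^{4n-4}/T\}$ |

To our knowledge, no bound that is both parametric in the sample size and polynomial in the horizon was known for this class of models.

## 3 Response of POMDPs to Short Experiments

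### 3.1 Preliminaries and Notation

Let $M_{o,a}(s,s')=O(o\mid s)P_a(s,s')$. For a word $\omega=(o_1,a_1,\dots,o_k,a_k)$ of length $k$, put
$$
M_\omega=M_{o_1,a_1}\cdots M_{o_k,a_k},\qquad
\pi(\omega)=\prod_{t=1}^k\pi_t(a_t\mid o_1,a_1,\dots,o_t).
$$
From an initial law $\nu$, the first $k$ steps have law
$$
\mathbb P^\pi_{\nu,k}(\omega)=\pi(\omega)\,\nu M_\omega\mathbf 1. \tag{1}
$$

Set $\ell=4n$. A *short experiment* consists of $\ell$ steps with uniformly random actions. Its law is $p_\nu(\omega)=|\mathcal A|^{-\ell}\nu M_\omega\mathbf 1$, and we write $p_s$ when it starts from state $s$. Define
$$
q=\sum_s p_s,\qquad \|f\|_q^2=\sum_\omega\frac{f(\omega)^2}{q(\omega)},
$$
with $0/0=0$ and $c/0=\infty$ for $c>0$.

Primes refer to a second model $\mathcal M'$. For laws $\nu,\nu'$ on the states of the two models, let
$$
D(\nu,\nu')=\|p_\nu-p'_{\nu'}\|_{q+q'}.
$$
Since $q+q'\ge p_\nu+p'_{\nu'}$, this is at most a constant times the Hellinger distance between the two short experiments.

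For a decision rule $\delta(a\mid o)$, we write
$$
P^\delta=\sum_{o,a}\delta(a\mid o)M_{o,a},\qquad
g^\delta(s)=\sum_{o,a}O(o\mid s)\delta(a\mid o)r(o,a).
$$

### 3.2 Key Ideas and Informal Derivations

This subsection is motivation only. The proofs do not rely on it.

Formula (1) separates the policy from the system. The system enters through the response coefficients $\nu M_\omega\mathbf 1$, and those of short words can be estimated by averages over the log. The question is how their errors propagate to long words.

For a stationary memoryless policy, the expected rewards form a sequence $\nu P^kg$. The difference between two such sequences obeys a linear recurrence of order $2n-1$ with roots in the closed unit disc. At worst it behaves like a polynomial of degree $2n-2$, so errors in its first terms are amplified by $H^{2n-2}$. The log contains on the order of $mH$ short experiments. This suggests a squared error of $H^{4n-4}/(mH)$.

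For a general policy there is no single matrix and no such recurrence. We instead place the two models side by side and study the convex set of expected-payoff vectors achievable in $k$ steps. This set lies in a cube in $\mathbb R^{2n}$, but it may be extremely thin in some directions.

Order its widths. If two consecutive widths differ by a factor below about $H$, treating them as equal costs at most that factor. If they differ by more, the wider directions span a subspace that is almost invariant for $H$ steps, and the leakage out of it again costs a factor of about $H$. Each of the $2n-1$ gaps therefore costs at most about $H$, however ill-conditioned the models are.

Two refinements give the exact exponent. First, the first gap costs only $\sqrt H$, because $H$ observations distinguish emission laws at statistical distance $H^{-1/2}$. Second, the thinnest direction, which suffers the most amplification, can be controlled from *any* pair of initial laws. We can therefore use all blocks of the log for it.

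## 4 Main Results

### 4.1 Assumptions

We consider two sampling schemes.

**Assumption 4.1** (Episodes). The data are $m$ independent episodes of length $H\ge4n$. The logging policy may depend on the observed history, and always gives each action probability at least $\beta>0$.

**Assumption 4.2** (One trajectory). The data are one trajectory of length $T\ge2n$. The target $\pi$ is stationary memoryless, and:

(a) $\pi(a\mid o_t)\le\rho\,\pi_t^{\rm b}(a\mid o_1,a_1,\dots,o_t)$ for all actions and histories;

(b) any two rows of $P^\pi$ are within total variation distance $1-1/\tau$, for a known $\tau\ge1$.

Under Assumption 4.2, $P^\pi$ has a unique invariant law $\xi$, and the long-run value is $V^\infty_{\mathcal M}(\pi)=\xi g^\pi$. Neither assumption restricts the emissions or requires mixing under the logging policy.

### 4.2 Short Experiments Determine Long Ones

Our first theorem answers (Q1).

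**Theorem 4.1** (Extrapolation). *Let $\mathcal M,\mathcal M'$ be $n$-state POMDPs with initial laws $\mu,\mu'$. Let $\nu,\nu'$ be arbitrary laws on their respective states, and let $H\ge1$.*

*(a) For every memoryless policy $\pi$,*
$$
|V_{\mathcal M}(\pi)-V_{\mathcal M'}(\pi)|
\le(n|\mathcal A|)^{Cn}\Big(H^{2n-3}D(\mu,\mu')+H^{2n-2}D(\nu,\nu')\Big).
$$

*(b) For every policy $\pi$,*
$$
\|\mathbb P^\pi_{\mu,H}-\mathbb P'^{\,\pi}_{\mu',H}\|_1
\le(n|\mathcal A|)^{Cn}\Big(H^{2n-2}D(\mu,\mu')+H^{2n-3/2}D(\nu,\nu')\Big).
$$

One may take $(\nu,\nu')=(\mu,\mu')$. The freedom to choose another pair saves a factor $H$ in the sample complexity.

### 4.3 Minimax Rates for Off-Policy Evaluation

We now answer (Q2). Cut every episode into consecutive blocks of length $\ell$, discarding any remainder. This gives $J=m\lfloor H/\ell\rfloor$ words $\omega_j$. Let $W_j$ be the product, over the steps of block $j$, of $1/(|\mathcal A|\,\pi_t^{\rm b}(a_t\mid\text{history}))$. Put
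$$
\hat p(\omega)=\frac1J\sum_{j=1}^JW_j\,1\{\omega_j=\omega\},
$$
and let $\hat p_0$ be the same average over the $m$ initial blocks only.

Choose $(\hat{\mathcal M},\hat\nu)$ to minimize, within an additive error of one,
$$
\mathcal L(\mathcal M',\nu')=m\|\hat p_0-p'_{\mu'}\|_{q'}^2+J\|\hat p-p'_{\nu'}\|_{q'}^2 \tag{2}
$$
over $n$-state POMDPs $\mathcal M'$ and laws $\nu'$ on their states.

**Theorem 4.2** (Upper bounds for episodes). *Under Assumption 4.1,*
$$
\mathbb E\sup_{\pi\ \mathrm{memoryless}}|V_{\hat{\mathcal M}}(\pi)-V_{\mathcal M}(\pi)|^2
\le\Big(\frac{n|\mathcal O|}{\beta}\Big)^{Cn}\frac{H^{4n-5}}m,
$$
$$
\mathbb E\sup_{\pi}|V_{\hat{\mathcal M}}(\pi)-V_{\mathcal M}(\pi)|^2
\le\Big(\frac{n|\mathcal O|}{\beta}\Big)^{Cn}\frac{H^{4n-4}}m.
$$

**Remark 4.1.** The suprema are inside the expectations. A policy that is optimal for $\hat{\mathcal M}$ therefore has expected suboptimality at most $\varepsilon$ in $\mathcal M$ once $m\ge(n|\mathcal O|/\beta)^{Cn}H^{4n-4}/\varepsilon^2$.

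**Theorem 4.3** (Upper bound for one trajectory). *Under Assumption 4.2, there is an estimator with*
$$
\mathbb E|\hat V-V^\infty_{\mathcal M}(\pi)|^2
\le\frac{4(2n-1)^2\rho^{2n-1}(2\tau)^{4n-4}}{T-2n+2}.
$$
*This also holds for observed random rewards in $[0,1]$ whose conditional mean, given the past and $(s_t,o_t,a_t)$, is an unknown function of $(s_t,o_t,a_t)$.*

**Remark 4.2.** The last statement covers a trajectory of the model of Hu and Wager (2023) with bounded outcomes, where $n$ counts the pairs of observed and hidden states. For fixed $\tau$ and $\rho$, their slow rate can thus be minimax only if the number of states grows at least logarithmically in $T$.

All three exponents are optimal.

**Theorem 4.4** (Lower bounds). *Let $\mathcal O=\mathcal A=\{0,1\}$, and let the logging policy be uniform. In each case below there are a reward function, a target policy and two $n$-state POMDPs such that every estimator has mean squared error at least the stated amount on one of the two.*

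*(a) For $m$ episodes of length $H\ge24n^2$ and a constant target policy:* $\;n^{-Cn}\min\{1,H^{4n-5}/m\}$.

*(b) For $m$ episodes of length $H\ge24n^2$ and a history-dependent target policy:* $\;n^{-Cn}\min\{1,H^{4n-4}/m\}$.

*(c) Under Assumption 4.2 with $\rho=2$ and $\tau\ge2n$:* $\;n^{-Cn}\min\{1,\tau^{4n-4}/T\}$.

Each additional hidden state thus costs four powers of the horizon. Allowing the target policy unlimited memory costs exactly one more.

## 5 Conclusion

For a time-homogeneous POMDP with a fixed number of states, off-policy evaluation is possible at the parametric rate, and the curse of horizon is polynomial. We found the degree of this polynomial for memoryless policies, history-dependent policies and long-run values. The upper bounds come from a stable version of the classical fact that short words determine a finite-state system.

The results are statistical: we do not claim that (2) can be minimized in time polynomial in $n$. We have not optimized the prefactors in $n$, $|\mathcal O|$ and $\beta$. Logging policies that depend on the hidden state are also outside our model.

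# Supplementary Material (SM)

## A Preliminaries and Mathematical Formulation

### A.1 Convex Bodies and Two Standard Facts

A *body* is a nonempty compact convex set $K=-K$ in a finite-dimensional real vector space. It may have empty interior. Sums of bodies are Minkowski sums.

For a linear functional $x$, let $h_K(x)=\max_{\alpha\in K}x\alpha$. Then $h_{K+L}=h_K+h_L$, and $K\subseteq L$ if and only if $h_K\le h_L$.

We use two published results.

- **John's theorem** (John, 1948). A body $K$ spanning a space of dimension $d$ satisfies $\mathcal E\subseteq K\subseteq\sqrt d\,\mathcal E$ for some centered ellipsoid $\mathcal E$.
- **The two-point bound** (Tsybakov, 2009, Chapter 2). Suppose two data laws have Kullback–Leibler divergence at most $1/2$ and their target values differ by $\Delta$. Then every estimator has mean squared error at least $\Delta^2/16$ under one of them.

### A.2 Backup Operators

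Given finitely many linear maps $M_{o,a}$ of a vector space into itself, the associated *backup operator* on bodies is
$$
\Phi(K)=\sum_o\operatorname{conv}\bigcup_aM_{o,a}K.
$$
It is monotone under inclusion, and satisfies
$$
\Phi(cK)=c\Phi(K)\quad(c\ge0),\qquad \Phi(K+L)\subseteq\Phi(K)+\Phi(L).
$$
Since $K$ is convex, the elements of $\Phi(K)$ are the vectors $\sum_{o,a}\delta(a\mid o)M_{o,a}z_{o,a}$, where $\delta$ is a decision rule and $z_{o,a}\in K$. By induction,
$$
\Phi^k(K)=\Big\{\sum_{|\omega|=k}\pi(\omega)M_\omega z_\omega:\ \pi\text{ a policy},\ z_\omega\in K\Big\}. \tag{3}
$$
For the matrices of a POMDP, the vector in (3) is $s\mapsto\mathbb E_s^\pi z_\omega(s_{k+1})$. In particular, $\Phi$ maps the cube $\{\|\alpha\|_\infty\le1\}$ into itself.

## B Proofs of the Main Results

### B.1 Auxiliary Lemmas

In the first two lemmas, $\Phi$ is any backup operator on a space of dimension $N\ge2$.

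**Lemma B.1** (Growth). *Let $B\subseteq Q$ be bodies with $\Phi(Q)\subseteq\lambda Q$ and $\Phi(B)\subseteq RB$, where $\lambda,R\ge1$. Let $H\ge1$ and $G=RN^2H$. There is $\theta\ge0$ such that*
$$
\Phi^k(B)\subseteq e\lambda^k\big(N^2G^{N-2}B+\theta Q\big)\qquad(0\le k\le H) \tag{4}
$$
*and*
$$
\theta Q\subseteq NG^{N-1}B. \tag{5}
$$
*If $Q\cap F\subseteq\gamma B$ for some two-dimensional subspace $F$, then also*
$$
\theta Q\subseteq N^2\gamma\,G^{N-2}B. \tag{6}
$$

*Proof.* The case $B=\{0\}$ is trivial. Otherwise let $E=\operatorname{span}B$ and $d=\dim E$. The body $Q\cap E$ lies in a multiple of $B$, so $\Phi(Q\cap E)\subseteq\lambda(Q\cap E)$.

*Step 1: coordinates.* Apply John's theorem to $Q\cap E$ and to $B$, and diagonalize the two ellipsoids simultaneously. We obtain coordinates on $E$ in which
$$
\mathcal U\subseteq Q\cap E\subseteq\sqrt N\,\mathcal U,\qquad
\mathcal E_\sigma\subseteq B\subseteq\sqrt N\,\mathcal E_\sigma.
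$$
Here $\mathcal U$ is the Euclidean unit ball, and $\mathcal E_\sigma$ is the coordinate ellipsoid with semiaxes $\sigma_1\ge\dots\ge\sigma_d>0$.

Let $E_i$ be the span of the first $i$ coordinate vectors and $Q_i=Q\cap E_i$. Then
$$
Q_i\subseteq(\sqrt N/\sigma_i)B. \tag{7}
$$

*Step 2: an intermediate body.* Let $I$ consist of $d$ and all $i<d$ with $\sigma_i/\sigma_{i+1}\ge G$. Define
$$
c_1=1,\qquad c_{i+1}=c_i\min\{\sigma_i/\sigma_{i+1},G\},\qquad u_i=c_i\sigma_i,\qquad L=\sum_{i\in I}u_iQ_i.
$$
The $c_i$ are nondecreasing, and $c_i\le G^{i-1}$.

The indices in $I$ are the right endpoints of a partition of $\{1,\dots,d\}$ into intervals, and $u_i$ is constant on each interval. Let $\mathcal E_u$ be the coordinate ellipsoid with semiaxes $u_i$. The component of a vector of $\mathcal E_u$ on the interval ending at $i$ lies in $E_i$ and has length at most $u_i$. It therefore lies in $u_iQ_i$. Hence
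$$
\mathcal E_\sigma\subseteq\mathcal E_u\subseteq L. \tag{8}
$$

*Step 3: $L$ is almost invariant.* Put $\epsilon=RN/G=1/(NH)$. Take $i\in I$ with $i<d$, and $\alpha\in\Phi(Q_i)$. By the hypotheses and (7),
$$
\alpha\in\lambda Q\cap(RN/\sigma_i)\mathcal E_\sigma.
$$
Write $\alpha=y+z$ with $y\in E_i$ and $z\perp E_i$. Then $z\in(RN/\sigma_i)\mathcal E_\sigma$, so $|z|\le RN\sigma_{i+1}/\sigma_i\le\epsilon$. Thus $z\in\epsilon Q$, and $y\in(\lambda+\epsilon)Q_i$.

Moreover, $c_j\ge Gc_i$ for $j>i$, which gives
$$
\sum_{j>i}\Big(\frac{u_iz_j}{u_j}\Big)^2
=\sum_{j>i}\Big(\frac{c_i}{c_j}\Big)^2\Big(\frac{\sigma_iz_j}{\sigma_j}\Big)^2\le\epsilon^2.
$$
By (8), $u_iz\in\epsilon L$. We have shown that
$$
u_i\Phi(Q_i)\subseteq(\lambda+\epsilon)u_iQ_i+\epsilon L.
$$
For $i=d$ we have $\Phi(Q_d)\subseteq\lambda Q_d$. Summing over $I$ gives
$$
\Phi(L)\subseteq(\lambda+N\epsilon)L=(\lambda+1/H)L.
$$

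*Step 4: conclusion.* By (8), $B\subseteq\sqrt N L$. Therefore $\Phi^k(B)\subseteq e\lambda^k\sqrt N L$ for $k\le H$. By (7), $\sqrt N u_iQ_i\subseteq Nc_iB$, and $c_i\le G^{N-2}$ whenever $i<N$.

If $d<N$, all claims follow with $\theta=0$. If $d=N$, take $\theta=\sqrt N u_N$. Then (4) holds, and
$$
\theta Q\subseteq Nc_NB,\qquad c_N\le G^{N-2}\min\{G,\sigma_1/\sigma_2\}.
$$
This proves (5).

For (6), note that $B\subseteq Q$ gives $\sigma_1\le\sqrt N$. The plane $F$ contains a unit vector whose first coordinate is zero. That vector belongs to $Q\cap F\subseteq\gamma\sqrt N\mathcal E_\sigma$, so $1\le\gamma\sqrt N\sigma_2$. Hence $\sigma_1/\sigma_2\le N\gamma$. ∎

The next lemma constructs a suitable $B$ that is controlled by a bounded number of backups.

**Lemma B.2.** *Let $K\subseteq Q$ be bodies with $\Phi(Q)\subseteq Q$. Put $R=8N^3$ and $B=\sum_{k\ge0}R^{-k}\Phi^k(K)$. Then*
$$
K\subseteq B\subseteq2Q,\qquad \Phi(B)\subseteq RB,\qquad B\subseteq2\sum_{k<2N}\Phi^k(K).
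$$

*Proof.* Since $\Phi^k(K)\subseteq Q$, the series defines a body between $K$ and $2Q$. Splitting off its tail after $j$ terms gives $\Phi(B)\subseteq RB+2R^{-j}Q$. Letting $j\to\infty$ proves the second claim.

Apply (4) and (5) to $B\subseteq2Q$, with $\lambda=1$ and $H=2N$. They give $R^{-2N}\Phi^{2N}(B)\subseteq\epsilon B$, where
$$
\epsilon=2eN^2(2RN^3)^{N-1}R^{-2N}\le2eN^2R^{-2}\le\frac1{8N}.
$$
Each $R^{-i}\Phi^i(K)$ lies in $B$. Iterating, we get $R^{-k}\Phi^k(K)\subseteq\epsilon^{\lfloor k/(2N)\rfloor}B$.

The terms with $k\ge2N$ therefore sum to a subset of $\frac{2N\epsilon}{1-\epsilon}B\subseteq\frac12B$. So $h_B\le\sum_{k<2N}h_{\Phi^k(K)}+\frac12h_B$, which is the last claim. ∎

**Lemma B.3** (Short tests). *Let $\pi$ be a policy and $f$ a function of the first $\ell$ steps. Suppose $\mathbb E_s^\pi f^2\le4$ for every state $s$ of $\mathcal M$ and of $\mathcal M'$. Then, for all $\nu,\nu'$,*
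$$
|\mathbb E^\pi_\nu f-\mathbb E'^{\,\pi}_{\nu'}f|\le\sqrt{8n|\mathcal A|^\ell}\;D(\nu,\nu').
$$

*Proof.* Let $W(\omega)=|\mathcal A|^\ell\pi(\omega)\le|\mathcal A|^\ell$. By (1), the difference equals $\sum_\omega Wf\,(p_\nu-p'_{\nu'})$. Also $\sum_\omega W^2f^2(q+q')\le8n|\mathcal A|^\ell$. Apply the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Theorem 4.1

Form the disjoint union of the two models. It is a POMDP with $2n$ states and block diagonal matrices $M_{o,a}$. Define the functionals $x=(\mu,-\mu')$ and $y=(\nu,-\nu')$.

**Proof of (a).** Work in $\mathbb R^{2n}/\mathbb R\mathbf 1$, which has dimension $N=2n-1$. The functionals $x,y$ and all stochastic matrices are well defined on this quotient. Let $Q$ be the image of the cube. Then $h_Q(x)=h_Q(y)=2$.

With $\delta$ ranging over deterministic decision rules, put
$$
\Psi(L)=\operatorname{conv}\bigcup_\delta P^\delta L,\qquad K=\operatorname{conv}\{\pm g^\delta\}.
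$$
The map $\Psi$ is a backup operator with a single summand, $\Psi(Q)\subseteq Q$, and $K\subseteq Q$. Let $B$ be given by Lemma B.2.

The body $\Psi^k(K)$ is the convex hull of the vectors $\pm P^{\delta_1}\cdots P^{\delta_k}g^{\delta_{k+1}}$. Up to sign, these are expected rewards at time $k+1$. For $k<2N$ we have $k+1\le\ell$, so Lemmas B.2 and B.3 give
$$
h_B(x)\le4N\sqrt{8n|\mathcal A|^\ell}\,D(\mu,\mu'),\qquad
h_B(y)\le4N\sqrt{8n|\mathcal A|^\ell}\,D(\nu,\nu'). \tag{9}
$$

Randomized decision rules are mixtures of deterministic ones. So under any memoryless policy, the expected rewards of the two models at time $k+1\le H$ differ by at most $h_{\Psi^k(K)}(x)$.

Use (4) with $\lambda=1$ and $G=8N^5H$. Then use $h_Q(x)=h_Q(y)$ and (5). We obtain
$$
h_{\Psi^k(K)}(x)
\le e\big(N^2G^{N-2}h_B(x)+\theta h_Q(y)\big)
\le e\big(N^2G^{N-2}h_B(x)+NG^{N-1}h_B(y)\big).
$$
Insert (9) and average over $k$. ∎

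**Proof of (b).** Now work in $\mathbb R^N$ with $N=2n$, and let $\Phi$ be the backup operator of the disjoint union.

*Step 1: the most informative one-step test.* Write $O_s=O(\cdot\mid s)$ and $\bar O=N^{-1}\sum_sO_s$. Discard observations with $\bar O(o)=0$, and set
$$
\eta^2=\max_{s,s'}\sum_o\frac{(O_s(o)-O_{s'}(o))^2}{N\bar O(o)}.
$$
If $\eta=0$, the two models have the same trajectory laws. Assume $\eta>0$.

For a maximizing pair $(s,s')$, let $f_*=(O_s-O_{s'})/(\eta N\bar O)$. Define the vector $v$ by $v(i)=\sum_oO_i(o)f_*(o)$. Since $\sum_i\sum_oO_i(o)f_*(o)^2=1$, the second moment of $f_*$ is at most one in every state. Thus $\|v\|_\infty\le1$.

The Cauchy–Schwarz inequality gives $\operatorname{osc}(v)\le\eta$, and the maximizing pair gives equality. In particular $\eta\le2$.

Let $K=\{a\mathbf 1+bv:|a|,|b|\le1\}$. It lies in twice the cube, so Lemma B.2 provides a body $B$. By (3), the elements of $\Phi^k(K)$ have the form
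$$
s\mapsto\mathbb E_s^\pi\big[a_\omega+b_\omega f_*(o_{k+1})\big],\qquad |a_\omega|,|b_\omega|\le1.
$$
The integrand has second moment at most four. For $k<2N=\ell$, it depends only on the first $\ell$ steps. Hence (9) holds for this $B$ as well.

*Step 2: a narrower cube.* Fix a policy. Compare its $H$-step trajectory from any state with its trajectory when observations are drawn independently from $\bar O$.

In the first process, the conditional law of each observation given the observed past is a mixture of the $O_i$. By convexity, its divergence from $\bar O$ is at most $\max_i\chi^2(O_i\|\bar O)\le N\eta^2$. By the chain rule and Pinsker's inequality, the two trajectory laws are within $\eta\sqrt{2NH}$ in $\ell_1$.

Define
$$
w=\min\{2,\eta\sqrt{2NH}\},\qquad Q_0=\{\alpha:\|\alpha\|_\infty\le1,\ \operatorname{osc}(\alpha)\le w\}.
$$
Then $K\subseteq2Q_0$, because $\eta\le w$. Also $h_{Q_0}(x)=h_{Q_0}(y)=w$: the upper bound is immediate, and it is attained by the vector equal to $w/2$ on $\mathcal M$ and $-w/2$ on $\mathcal M'$.

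Put $S_0=Q_0$ and $S_{k+1}=\operatorname{conv}(S_k\cup\Phi(S_k))$. We claim that
$$
Q_0\subseteq S_k\subseteq3Q_0\qquad(k\le H). \tag{10}
$$
By induction, each $\alpha\in S_k$ has the following description. An agent, who may use private randomness, acts for at most $k$ steps. It then stops and chooses $z\in Q_0$ using its observed history. The number $\alpha(s)$ is the expected value of $z$ at the hidden state reached, starting from $s$.

Thus $\|\alpha\|_\infty\le1$, which proves (10) if $w=2$. If $w<2$, write $z=c\mathbf 1+z_0$ with $|c|\le1$ and $\|z_0\|_\infty\le w/2$. Continue the policy arbitrarily after stopping. Given the private randomness, $c$ is a function of the $H$-step trajectory.

The expectation of $c$ from any state is therefore within $w$ of its expectation under independent observations from $\bar O$. The latter does not depend on the state. Hence $\operatorname{osc}(\alpha)\le3w$, proving (10).

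*Step 3: making it almost invariant.* Let $\lambda=3^{1/H}$ and
$$
Q=\frac{12}H\sum_{k=0}^{H-1}\lambda^{-k}S_k.
$$
By (10), $4Q_0\subseteq Q\subseteq36Q_0$. Thus $h_Q(x)\le9h_Q(y)$.

Since $\Phi(S_k)\subseteq S_{k+1}$ and $\lambda^{-H}S_H\subseteq S_0$, we have $\Phi(Q)\subseteq\lambda Q$. Since $K\subseteq Q/2$ and $\lambda/R\le1/2$, the series defining $B$ gives $B\subseteq Q$.

*Step 4: conclusion.* Let $F=\operatorname{span}\{\mathbf 1,v\}$. If $a\mathbf 1+bv\in Q_0$, then $|b|\le w/\eta\le\sqrt{2NH}$ and $|a|\le1+|b|$. So $Q\cap F\subseteq\gamma K\subseteq\gamma B$ with $\gamma=72\sqrt{2NH}$.

By (3) with $z_\omega=\pm\mathbf 1$, the $\ell_1$ distance in the theorem is at most $h_{\Phi^H(B)}(x)$. By (4) and (6),
$$
h_{\Phi^H(B)}(x)\le3eN^2G^{N-2}\big(h_B(x)+9\gamma h_B(y)\big),\qquad G=8N^5H.
$$
Inserting (9) and $N=2n$ completes the proof. ∎

### B.3 Proof of Theorem 4.2

Order the blocks by episode and then by time. Let $s^{(j)}$ be the hidden state at the start of block $j$, and let $\bar\nu$ be the empirical distribution of $s^{(1)},\dots,s^{(J)}$. This random law is used only in the analysis.

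Condition on everything before block $j$ and on $s^{(j)}$. By (1), $W_j1\{\omega_j=\omega\}$ has conditional mean $p_{s^{(j)}}(\omega)$. Since $W_j\le(\beta|\mathcal A|)^{-\ell}$, its conditional second moment is at most $(\beta|\mathcal A|)^{-\ell}q(\omega)$.

Thus $\hat p(\omega)-p_{\bar\nu}(\omega)$ is an average of $J$ martingale differences. Summing over the $(|\mathcal O||\mathcal A|)^\ell$ words gives
$$
J\,\mathbb E\|\hat p-p_{\bar\nu}\|_q^2\le(|\mathcal O|/\beta)^\ell.
$$
The initial blocks are independent, and their weighted indicators have mean $p_\mu$. The same bound therefore holds for $m\,\mathbb E\|\hat p_0-p_\mu\|_q^2$. Hence $\mathbb E\mathcal L(\mathcal M,\bar\nu)\le2(|\mathcal O|/\beta)^\ell$.

By construction, $\mathcal L(\hat{\mathcal M},\hat\nu)\le\mathcal L(\mathcal M,\bar\nu)+1$. Take $\mathcal M'=\hat{\mathcal M}$, with initial law $\hat\mu$. The norm $\|\cdot\|_{q+q'}$ is bounded by each of $\|\cdot\|_q$ and $\|\cdot\|_{q'}$. The triangle inequality then gives
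$$
mD(\mu,\hat\mu)^2+JD(\bar\nu,\hat\nu)^2\le4\mathcal L(\mathcal M,\bar\nu)+2.
$$

Theorem 4.1 is deterministic, so it applies to the random pair $(\bar\nu,\hat\nu)$. Use $J\ge mH/(2\ell)$ and $|\mathcal A|\le1/\beta$. Up to a factor $(n|\mathcal O|/\beta)^{Cn}$, the two risks are at most
$$
\frac{H^{4n-6}}m+\frac{H^{4n-4}}{mH}
\qquad\text{and}\qquad
\frac{H^{4n-4}}m+\frac{H^{4n-3}}{mH}.
$$
For the second we used that the average reward is a $[0,1]$-valued function of the trajectory. ∎

### B.4 Proof of Theorem 4.3

The estimator combines the partial-history weights of Hu and Wager (2023) with a constrained form of sequence extrapolation (Shanks, 1955).

Write $Y_t$ for the reward, $P=P^\pi$, and $g(s)$ for the expected one-step reward of $\pi$ in state $s$. Let $J=T-2n+2$. For $0\le k\le2n-2$, put
$$
X_{t,k}=Y_{t+k}\prod_{j=t}^{t+k}\frac{\pi(a_j\mid o_j)}{\pi_j^{\rm b}(a_j\mid\text{history})},\qquad
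\hat v_k=\frac1J\sum_{t=1}^JX_{t,k}.
$$
Consider triples $(\nu',P',g')$ consisting of a law on $n$ states, a stochastic matrix satisfying Assumption 4.2(b), and a vector in $[0,1]^n$. They form a compact set. Choose one that minimizes $\max_k|\hat v_k-\nu'P'^kg'|$. Output $\hat V=\xi'g'$, where $\xi'$ is the invariant law of $P'$.

*Estimation error.* Let $\mathcal F_t$ be generated by everything before time $t$ together with $s_t$. Then
$$
\mathbb E[X_{t,k}\mid\mathcal F_t]=(P^kg)(s_t),\qquad \mathbb EX_{t,k}^2\le\rho^{k+1}.
$$
The variable $X_{t,k}-(P^kg)(s_t)$ is $\mathcal F_{t+k+1}$-measurable. These variables are therefore uncorrelated at lags greater than $k$.

Let $\bar\nu$ be the empirical law of $s_1,\dots,s_J$, and let $\epsilon=\max_k|\hat v_k-\bar\nu P^kg|$. Then
$$
\mathbb E\epsilon^2\le\sum_{k=0}^{2n-2}\frac{(2k+1)\rho^{k+1}}J\le\frac{(2n-1)^2\rho^{2n-1}}J.
$$
The triple $(\bar\nu,P,g)$ is feasible, so $|\bar\nu P^kg-\nu'P'^kg'|\le2\epsilon$ for $k\le2n-2$.

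*Extrapolation.* On $\mathbb R^n/\mathbb R\mathbf 1$, both $P$ and $P'$ contract the oscillation norm by $1-1/\tau$. Their combined $2n-2$ eigenvalues $\lambda_i$ on this quotient thus have modulus at most $1-1/\tau$. Define
$$
\varphi(z)=\prod_{i=1}^{2n-2}\frac{z-\lambda_i}{1-\lambda_i}=\sum_{k=0}^{2n-2}\varphi_kz^k.
$$
Then $\varphi(1)=1$ and $\sum_k|\varphi_k|\le(2\tau)^{2n-2}$.

By the Cayley–Hamilton theorem, $\varphi(P)g$ is a constant vector. Applying $\xi$ shows that the constant is $\xi g$. Likewise $\varphi(P')g'=\hat V\mathbf 1$. Therefore
$$
|\xi g-\hat V|=\Big|\sum_k\varphi_k\big(\bar\nu P^kg-\nu'P'^kg'\big)\Big|\le2(2\tau)^{2n-2}\epsilon.
$$
Squaring and taking expectations proves the theorem. ∎

### B.5 Proof of Theorem 4.4

*Step 1: the two models.* Let $d=2n-3$, $0<u\le1/(2n-2)$ and $0<b\le1/8$. For $0\le j\le d$, put $w_j=2^{1-d}\binom dj$. These weights sum to one over even $j$, and also over odd $j$.

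The model $\mathcal M^+$ has a home state $\circ$ and one state for each even $j$. The model $\mathcal M^-$ has $\circ$ and one state for each odd $j$. Each has $n$ states and starts at $\circ$.

- Action $0$ sends every state to $\circ$.
- Under action $1$, the chain moves from $\circ$ to $j$ with probability $uw_j$, and from $j$ to $\circ$ with probability $(j+1)u$. Otherwise it stays where it is.
- The observation is $1$ with probability $1/2$ at $\circ$, and with probability $(1+b)/2$ elsewhere.

Under action $1$, every state leads to $\circ$ with probability at least $u$. So $P_1$ contracts total variation by $1-u$.

*Step 2: excursions.* Suppose action $1$ is always played. The length $\zeta^\pm$ of an excursion away from $\circ$ satisfies $\mathbb P(\zeta^\pm>k)=\sum_jw_j(1-(j+1)u)^k$, summed over the appropriate parity.

The difference between these two tails is $2^{1-d}$ times the $d$th backward difference of $z\mapsto z^k$ at $1-u$, with step $u$. By the mean value theorem for finite differences,
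$$
0\le\mathbb P(\zeta^+>k)-\mathbb P(\zeta^->k)\le(ku)^d. \tag{11}
$$
We may therefore couple the chains so that successive stays at $\circ$ have equal lengths, and successive excursions are independent pairs with $\zeta^+\ge\zeta^-$.

Let $z_t=1\{s_t\ne\circ\}$ and $Z_k=\sum_{t\le k}z_t$. In this coupling, the $i$th time step spent at $\circ$ occurs no earlier in $\mathcal M^+$ than in $\mathcal M^-$. Hence $Z_k^+\ge Z_k^-$ for every $k$.

The paths $(z_1,\dots,z_k)$ agree unless an excursion of $\mathcal M^+$ that begins by time $k$ has $\min(\zeta^+,k)\ne\min(\zeta^-,k)$. The expected number of excursions beginning by then is at most $ku$. By (11), each is mismatched with probability at most
$$
\mathbb E[\min(\zeta^+,k)-\min(\zeta^-,k)]\le k(ku)^d.
$$
Thus the laws of the two paths are within total variation distance
$$
\delta_k=k^{2n-1}u^{2n-2}. \tag{12}
$$

*Step 3: the logs are close.* Given $z_1,\dots,z_k$, the observations have likelihood
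$$
2^{-k}\prod_{t\le k}\big(1+bz_t(2o_t-1)\big)\in\big[2^{-k}(1-b)^k,\ 2^{-k}(1+b)^k\big].
$$
By (12), the two probabilities of any observation string differ by at most $2^{-k}\delta_k\cdot2kb(1+b)^k$. Since $(1+b)^2/(1-b)\le3/2$, the $\chi^2$ divergence between the two laws, and hence their Kullback–Leibler divergence, is at most
$$
4k^{4n}(3/2)^k\,b^2u^{4n-4}.
$$

Now consider a log with $T$ steps in total, where $T=mH$ in the episodic case. Its actions are independent fair bits under both models. Given the actions, the observations split into independent runs. Each run starts at $\circ$, either at the start of an episode or just after an action $0$.

A run of length $k$ requires $k-1$ consecutive actions $1$, so the expected number of such runs is at most $T2^{1-k}$. The divergence between the two laws of the log is therefore at most
$$
\Gamma_nTb^2u^{4n-4},\qquad \Gamma_n=8\sum_{k\ge1}k^{4n}(3/4)^k\le n^{Cn}. \tag{13}
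$$

*Step 4: the values are far apart.* Under action $1$, the stationary probability of being away from $\circ$ is $\bar z^\pm=\gamma^\pm/(1+\gamma^\pm)$. Here $\gamma^\pm=\sum_jw_j/(j+1)\le1$, summed over the appropriate parity. We have
$$
\gamma^+-\gamma^-=2^{1-d}\int_0^1(1-x)^d\,dx=\frac{2^{1-d}}{d+1},
$$
and so
$$
\bar z^+-\bar z^-\ge\kappa:=\frac{4^{1-n}}{2n-2}. \tag{14}
$$

Suppose $uk\ge4n$. For $t>\lceil k/2\rceil$, contraction gives $|\mathbb E^\pm z_t-\bar z^\pm|\le e^{-2n}\le\kappa/4$. There are at least $k/3$ such times up to $k$. The coupling gives $\mathbb E^+Z_{\lceil k/2\rceil}\ge\mathbb E^-Z_{\lceil k/2\rceil}$. Together,
$$
\mathbb E^+Z_k-\mathbb E^-Z_k\ge\kappa k/6\qquad\text{whenever }uk\ge4n. \tag{15}
$$

*Step 5: proof of (a) and (c).* Take $r(o,a)=o$, let the target always play $1$, and choose
$$
b^2=\min\Big\{\frac1{64},\ \frac1{2\Gamma_nTu^{4n-4}}\Big\}.
$$
Then (13) is at most $1/2$.

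For (c), take $u=1/\tau$. Assumption 4.2 holds, and by (14) the long-run values differ by at least $b\kappa/2$.

For (a), take $u=12n/H$, which is allowed because $H\ge24n^2$. By (15), the values differ by at least $b\kappa/12$.

The two-point bound gives both claims, with $T=mH$ in (a).

*Step 6: proof of (b).* Take $u=12n/H$ and $k=\lfloor H/2\rfloor$, so that $uk\ge4n$. Let $b=\epsilon/\sqrt k$, where
$$
\epsilon^2=\min\Big\{\frac\kappa{96},\ \frac1{6\Gamma_nmu^{4n-4}}\Big\}.
$$
Then $b\le1/8$. Since $H\le3k$, (13) is at most $1/2$.

Take $r(o,a)=a$. The target plays $1$ for the first $k$ steps and computes
$$
X=\sin\Big(k^{-1/2}\sum_{t\le k}(2o_t-1)\Big).
$$
At each later step it plays $1$ with probability $(1+X)/2$. Its values in the two models differ by at least $|\mathbb E^+X-\mathbb E^-X|/4$.

Put $\vartheta=k^{-1/2}$ and $x=b\tan\vartheta$, so that $\epsilon\le kx\le2\epsilon\le1$. Conditional independence of the observations gives
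$$
\mathbb E^\pm X=(\cos\vartheta)^k\;\mathbb E^\pm\operatorname{Im}(1+ix)^{Z_k}.
$$
Here $(\cos\vartheta)^k\ge(1-\frac1{2k})^k\ge\frac12$. The binomial expansion gives $|\operatorname{Im}(1+ix)^{Z_k}-xZ_k|\le(kx)^3$. By (15),
$$
\mathbb E^+X-\mathbb E^-X\ge\frac{kx}2\Big(\frac\kappa6-2(kx)^2\Big)\ge\frac{\epsilon\kappa}{24}.
$$
The values thus differ by at least $\epsilon\kappa/96$. Since $\epsilon^2\kappa^2\ge n^{-Cn}\min\{1,H^{4n-4}/m\}$, the two-point bound proves (b). ∎

## C A Stable Equivalence Theorem for Finite-State Systems

The same lemmas give a quantitative form of the classical equivalence theorem in total variation alone. With a single action, it is a statement about hidden Markov models.

**Proposition C.1.** *For two $n$-state POMDPs, let $\Delta_k=\sup_\pi\|\mathbb P^\pi_{\mu,k}-\mathbb P'^{\,\pi}_{\mu',k}\|_1$. Then, for every $H\ge1$,*
$$
\Delta_H\le n^{Cn}H^{2n-1}\Delta_{4n}.
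$$
*The exponent $2n-1$ cannot be reduced, even with one action and two observations.*

*Proof.* Work in the disjoint union, with $N=2n$ and $x=(\mu,-\mu')$. Let $Q$ be the cube and $K=[-1,1]\mathbf 1$. By (3), $\Delta_k=h_{\Phi^k(K)}(x)$.

The sequence $\Delta_k$ is nondecreasing, so Lemma B.2 gives $h_B(x)\le4N\Delta_{4n}$. By (4) and (5),
$$
\Delta_H\le2eN^2(8N^5H)^{N-1}h_B(x),
$$
which proves the inequality.

For sharpness, let $H\ge2n$ and let the hidden state never change. State $j\in\{0,\dots,2n-1\}$ emits $1$ with probability $j/H$ and has initial weight $2^{2-2n}\binom{2n-1}j$. One model uses the even states and the other uses the odd states.

For each word of length $4n$, the difference of its probabilities is a constant times a finite difference of order $2n-1$, with step $1/H$, of a fixed polynomial. So $\Delta_{4n}=O_n(H^{-(2n-1)})$.

On the other hand, the difference between the probabilities of $H$ consecutive zeros tends to $2^{2-2n}(1-e^{-1})^{2n-1}>0$ as $H\to\infty$. ∎
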